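# The Data Distribution Can Repel Geometric GAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometric GAN moves its generator along the normal vector of a soft-margin SVM, and its Nash equilibria are known to recover the data distribution. We ask whether training reaches that distribution when it starts next to it. We assume that the feature map is fixed, the SVM is solved exactly, and the generator reproduces the data at a parameter where its feature mean is a smooth immersion. For a small SVM penalty λ, the true parameter always attracts a ball of radius of order λ^{1/3}. We find the best leading constant and attain it with one planar example. At λ = 0, the limit used in the equilibrium theorem, the ball can vanish. For bounded data other than a point mass, local convergence then holds for all such generators if and only if the data features do not lie in a hyperplane. We also construct generators whose training leaves the truth in every direction, cycles, or is chaotic, while mean feature matching converges. Finally, the non-saturating logistic GAN can be repelled too, with an exact unpenalized linear discriminator.

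## 1 Introduction

A generative adversarial net (GAN) [1] trains a generator against a classifier that separates real samples from generated ones. In geometric GAN, due to Lim and Ye [2], the classifier is a support vector machine (SVM). Let $P$ and $Q_\theta$ be the laws of the real and fake features in $\mathbb R^d$. The discriminator $D(x)=\langle w,x\rangle+b$ minimizes

$$R(w,b)=\frac\lambda2\|w\|^2+E_P[1-D]_+ +E_{Q_\theta}[1+D]_+ ,\tag{1}$$

and the generator increases $E_{Q_\theta}D$. For batch size $n$ and tuning parameter $C$, the penalty is $\lambda=1/(Cn)$. These two objectives have become the standard hinge loss for GANs [4].

Lim and Ye prove that, in the limit $n\to\infty$ and with unrestricted players, a Nash equilibrium recovers the data distribution [2, Theorem 3.1]. They present this as a convergence result. The theorem identifies the equilibrium, but it does not say that the updates lead there. The weakest useful improvement would be local: if the generator can reproduce the data, the features identify its parameter, and the SVM is exact, then training started near the truth should converge.

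We determine how far this statement is true when the features are fixed.

- **A cube-root law.** As $\lambda\to0$, convergence is guaranteed within a radius of order $\lambda^{1/3}=(Cn)^{-1/3}$. A quadratic generator in the plane shows that both the exponent and our leading constant are optimal (Theorem 3.2). Its repulsion persists with random mini-batches (Corollary 4.1).
- **A criterion at the large sample limit.** For $\lambda=0$ and bounded data other than a point mass, the statement holds for all regular generators exactly when the data features lie in no hyperplane (Theorem 3.3). The criterion fails for the parallel lines example of [2], and for any training set of at most $d$ points.
- **Arbitrary dynamics.** Outside the cube-root ball, a suitable generator follows any prescribed flow on a compact region of an orthant, up to a change of time (Theorem 3.4).

In all our examples the truth is the only Nash equilibrium, and mean feature matching converges to it from every initialization. Appendix A extends the instability to the non-saturating and least squares GANs.

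## 2 Related Approaches

### 2.1 Mean difference and SVM hyperplanes

We absorb the fixed feature map into the generator, so $g_\theta(z)\in\mathbb R^d$ has law $Q_\theta$. All laws have bounded support. Write

$$\mu(\theta)=E\,g_\theta(z),\qquad J(\theta)=\mu'(\theta),\qquad \Delta=E_Px-\mu(\theta).$$

The generator update of [2] is

$$U(\theta)=J(\theta)^\top w,\qquad (w,b)\text{ a minimizer of (1)}.\tag{2}$$

A *trajectory* is a solution of $\dot\theta=U(\theta)$. If (1) has several minimizers, our claims hold for all of them. Mean feature matching (McGAN) [3] has the same update with $w$ replaced by the mean difference $\Delta$.

We use the Karush–Kuhn–Tucker conditions. A pair $(w,b)$ minimizes (1) if and only if there are weights $t(x),s(x)\in[0,1]$ with the following two properties.

1. $t=1$ where $D<1$ and $t=0$ where $D>1$. Likewise, $s=1$ where $D>-1$ and $s=0$ where $D<-1$.
2. The *cropped measures* $\alpha=(1-t)P$ and $\beta=(1-s)Q_\theta$ have the same mass $\pi$, and

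$$\Delta-\lambda w=\int x\,d\alpha-\int x\,d\beta .\tag{3}$$

These dual weights play the role of the geometric scaling factors of [2].

Replacing the two hinges by $t(1-D)$ and $s(1+D)$ gives a lower bound on $R$ that is minimized, with equality, at $(w,b)$. Hence every minimizer satisfies property 1 with the same weights. In particular, an atom whose weight lies strictly between 0 and 1 is on its margin boundary for every minimizer.

For balanced classes and small $C$, the SVM direction equals the mean difference [5, 6]. Takida et al. [7] observe that the optimal hinge direction is in general a difference of truncated means, and they modify the loss for that reason. Lemma 3.1 bounds the resulting angle for every $C$.

### 2.2 Convergence of GAN training

Nagarajan and Kolter [8] prove local stability for smooth losses, assuming that the real and fake supports agree near equilibrium. Mescheder et al. [9] show that gradient training need not converge without this assumption, and that gradient penalties restore local convergence. For a linear discriminator on raw data, their penalty is a multiple of $\|w\|^2$. Theorem 3.2 gives the size of the neighborhood that this penalty protects for the hinge loss.

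The known local failures concern simultaneous or alternating gradient steps [8, 9, 10]. An optimal discriminator can remove such failures [11]. The cycles of [12] come from global best responses of the generator. In our examples the discriminator is optimal, the generator takes infinitesimal steps, and it still leaves the truth. We know of no earlier example of this behavior under the regularity assumptions below, nor of a sharp attraction radius.

The idea of embedding arbitrary flows in a structured class of dynamics goes back to Smale [13]. See [14] for learning in matrix games.

## 3 Local Convergence of Geometric GAN

Call a generator *regular*, with positive constants $(\sigma,K,\ell)$, if:

- $Q_0=P$;
- $\|J(0)\theta\|\ge\sigma\|\theta\|$ for all $\theta$, and $J$ is $K$-Lipschitz near $0$;
- the largest distance between a real and a fake feature has limit superior at most $\ell$ as $\theta\to0$.

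The update is *inward* at $\theta$ if $\langle\theta,U(\theta)\rangle<0$. Put $r=\|\theta\|$ and $\delta=\|\Delta\|$. Taylor's theorem at $0$ and at $\theta$ gives $\delta\ge\sigma r-Kr^2/2$ and $\|\Delta+J(\theta)\theta\|\le Kr^2/2$. Therefore

$$\langle\theta,U(\theta)\rangle\le-\langle w,\Delta\rangle+\tfrac12Kr^2\|w\|.\tag{4}$$

For McGAN, $w=\Delta$, so the update is inward for $0<r<\sigma/K$, as far as the Lipschitz bound holds. For the SVM, everything depends on the angle between $w$ and $\Delta$.

### 3.1 The angle between the two hyperplanes

**Lemma 3.1.** *Suppose that $\Delta\neq0$ and that every real feature is within distance $2/q$ of every fake feature. Define*

$$\psi(\delta)=\begin{cases}\delta,&\delta\le q\lambda,\\ 2\sqrt{q\lambda\delta}-q\lambda,&\delta>q\lambda.\end{cases}$$

*Every minimizer of (1) satisfies $\|w\|\ge\min\{q,\delta/\lambda\}$ and*

$$\frac{\langle w,\Delta\rangle}{\|w\|}\ \ge\ \max\Big\{\psi(\delta),\ \delta\min\{1,q/\|w\|\}\Big\}.$$

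*Proof.* Let $\xi=\Delta-\lambda w$. If $\xi=0$, then $w=\Delta/\lambda$ and the left side equals $\delta\ge\psi(\delta)$.

Otherwise (3) gives $\xi=\pi(\bar x-\bar y)$, where $\bar x$ and $\bar y$ are the barycenters of $\alpha$ and $\beta$. We have $D(\bar x)\ge1$, $D(\bar y)\le-1$ and $\|\bar x-\bar y\|\le2/q$. Thus $\langle w,\xi\rangle\ge2\pi\ge q\|\xi\|$, and so $W:=\|w\|\ge q$. It follows that

$$\delta\ \ge\ \frac{\langle w,\Delta\rangle}{W}\ \ge\ \lambda W+\frac{q\|\xi\|}{W}\ \ge\ \lambda W+\frac{q\delta}{W}-q\lambda .$$

The third expression exceeds $q\lambda$, so $\delta>q\lambda$. The last expression is at least $\psi(\delta)$ by the AM–GM inequality, and at least $q\delta/W$ because $W\ge q$. ∎

In particular $\langle w,\Delta\rangle>0$. So a generator with the wrong mean always gains by jumping to the truth, which is the argument behind the equilibrium theorem of [2]. In our examples $\mu$ is injective, so every Nash equilibrium has $\theta=0$. A gradient step, however, moves the mean along the tangent of $\mu$, whereas the jump moves it along a chord.

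### 3.2 The cube-root law

**Theorem 3.2.** *Fix $\epsilon\in(0,1)$ and put*

$$r_\lambda=\Big(\frac{32\,\sigma\lambda}{\ell K^2}\Big)^{1/3}.$$

*(a) For every regular generator and all sufficiently small $\lambda>0$, the update is inward on $0<\|\theta\|\le(1-\epsilon)r_\lambda$. Every trajectory that starts there converges to $0$.*

*(b) Let $z=-1$ with probability $6/7$ and $z=6$ with probability $1/7$. The generator*

$$g_\theta(z)=\big(z+\theta,\ \theta^2+\tfrac74\theta z\big),\qquad P=Q_0,\tag{5}$$

*is regular with $(\sigma,K,\ell)=(1,2,7)$. There is $\kappa>0$, depending only on $\epsilon$, such that for every $\lambda\ge0$,*

$$U(\theta)\ge\kappa\quad\text{whenever}\quad\theta>0\ \text{ and }\ (1+\epsilon)r_\lambda\le\theta\le\kappa .$$

*Proof.* See Appendix B. ∎

Thus the constant 32 cannot be increased. The example does not depend on $\lambda$, and its attracted ball shrinks to a point as the batch size grows with $C$ fixed.

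### 3.3 The large sample limit

**Theorem 3.3.** *Let $P$ have bounded support and not be a point mass.*

*(a) Suppose that the support lies in no affine hyperplane of $\mathbb R^d$. Then every regular generator has a ball around $0$, independent of $\lambda\ge0$, from which all trajectories converge to $0$.*

*(b) Suppose that the support lies in a hyperplane, and let $\lambda=0$. Then there is a regular one-parameter generator, cubic in $\theta$ and affine in its latent variable, whose update tends to a positive limit as $\theta\downarrow0$.*

With more parameters, the motion outside the cube-root ball can be prescribed.

**Theorem 3.4.** *For each $k\ge1$ there is a distribution $P$ on $2k+1$ points of $\mathbb R^{2k+1}$ with the following property. For every Lipschitz map $V:\mathbb R^k\to[-\frac12,\frac12]^k$, there is a regular, locally Lipschitz generator with parameter $\theta\in\mathbb R^k$ such that, for every $\lambda\ge0$,*

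$$U_i(\theta)=v(\theta)\,\theta_iV_i(\theta)\quad\text{whenever}\quad\theta\ne0\ \text{ and }\ 8(k^2\lambda)^{1/3}\le\|\theta\|\le\frac1{36k}.$$

*Here $v$ is continuous and positive. For every choice of $V$, the McGAN update is $-2(1+\|\theta\|^2)\theta$.*

*Proofs.* See Appendix B. ∎

With $V_i\equiv\frac12$ and $\lambda=0$, every nearby trajectory other than the truth itself moves radially away from it.

More generally, let $F$ be a Lipschitz vector field on a compact subset of the open positive orthant within this shell. Take $V_i$ to be a small multiple of $F_i/\theta_i$ there, and extend it to $\mathbb R^k$. Training then follows the orbits of $F$. This gives attracting limit cycles for $k=2$ and a Lorenz attractor for $k=3$.

The next example solves (5) in closed form and shows the mechanism.

**Example 3.1 (Learning tilted lines).** Let $\lambda=0$ and $0<\theta<7/4$. The real features lie on the horizontal axis, and the fake features lie on a line of slope $\frac74\theta$. Consider

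$$D(x,y)=\frac{8}{\theta(7+3\theta)}\Big(y-\frac74\theta x+\frac34\theta^2\Big)-1 .$$

It equals $-1$ on the fake line and $1$ at $(-1,0)$, and it is less than $1$ at $(6,0)$.

Put $\pi=3\theta/(7+3\theta)$, so $\pi<3/7$. Crop mass $\pi$ from $(-1,0)$, mass $2\pi/3$ from $g_\theta(-1)$, and mass $\pi/3$ from $g_\theta(6)$. The right side of (3) is

$$\pi\big((-1,0)-g_\theta(4/3)\big)=-(\theta,\theta^2)=\Delta .$$

The three cropped atoms have fractional weights and are not collinear, so $D$ is the unique minimizer. Since $\mu'(\theta)=(1,2\theta)$,

$$\dot\theta=\frac{2}{7+3\theta}>0 .$$

However small the initial $\theta>0$ is, training passes $\theta=1$ by time $17/4$.

The reason is geometric. The fake mean moves on a parabola whose chord has slope $\theta$ and whose tangent has slope $2\theta$. The SVM hyperplane has a slope between the two. So the true mean lies on the real side of the fake line, but the generator can move toward that side only by increasing $\theta$.

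## 4 Comparative Results

### 4.1 Random mini-batches

For fixed $C$, the radius $(Cn)^{-1/3}$ is much larger than the sampling error $n^{-1/2}$. The repulsion therefore survives sampling.

**Corollary 4.1.** *In Theorem 3.2(b), fit the SVM to $n$ independent real samples and $n$ independent fake samples, with $\lambda=1/(Cn)$. Compute the generator gradient on the same fake batch or on a fresh batch of size $n$. For each $\theta$ in the stated range, this gradient is at least $\kappa$ with probability at least $1-6e^{-2\kappa^2n\theta^2}$.*

*Proof.* See Appendix B. ∎

### 4.2 Other training rules on the same instance

For (5), McGAN follows $\dot\theta=-\theta-2\theta^3$ and converges from everywhere.

The zero-sum hinge GAN keeps the scaling factor $s$ in the generator update, whereas (2) omits it. Write $w=(a,v)$, and let $y$ be the second coordinate of $g_\theta(z)$. Then $\theta\,\partial_\theta g_\theta=(\theta,\theta^2+y)$, and the second coordinate of (3) reads $\lambda v=-E[sy]$. Hence

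$$\theta\,E\big[s\,\langle w,\partial_\theta g_\theta\rangle\big]=-E[s]\,\langle w,\Delta\rangle-\lambda v^2 .$$

For $\theta\neq0$, this is negative by Lemma 3.1 unless $E[s]=0$. That exception requires $\lambda=0$ and zero hinge loss, which does not occur in Example 3.1. So omitting $s$ is what reverses the update.

### 4.3 A plain shift generator

The nonlinearity in (5) can be placed in the feature map instead. Take the data $z\in\{-1,6\}$ on the real line and the generator $z+\theta$. Choose a smooth $\varphi$ with $\varphi(z+\theta)=\theta^2+\frac74\theta z$ for both atoms and all $|\theta|\le2$. This is possible because the two intervals are disjoint. The features $(x,\varphi(x))$ then reproduce (5) for $|\theta|\le2$. Thus the repulsion occurs even when a single shift is being learned.

## 5 Conclusion

With fixed features, the equilibrium theorem for geometric GAN cannot be strengthened to a general convergence theorem, even a local one with an exact SVM. What survives is attraction within a sharp radius of order $(Cn)^{-1/3}$, or within a fixed radius when the data features lie in no hyperplane.

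Our counterexamples are worst-case constructions. We do not analyze a nonlinear feature map that is trained together with the generator, and it remains open how often the repulsion occurs in that setting.

## A Repulsion in other GAN variants

Let the linear discriminator minimize $E_P\phi(-D)+E_{Q_\theta}\phi(D)$, with no penalty. Here $\phi$ is convex and is $C^2$ near $0$. Its scaling factor $s=\phi'$ satisfies $s(0)>0$ and $s'(0)>0$.

Let the generator update be $E[s^G(D(g_\theta))\langle w,\partial_\theta g_\theta\rangle]$, where $s^G$ is $C^1$ near $0$ and $s^G(0)>0$. Put

$$\tau=\frac{s(0)}{s'(0)},\qquad \chi=1-\tau\,\frac{(s^G)'(0)}{s^G(0)} .$$

A zero-sum game has $\chi=0$. The non-saturating logistic GAN [1] has $s(u)=1/(1+e^{-u})$ and $s^G=1-s$. The least squares GAN [15], with the generator aiming at the real label, has $s(u)=1+u$ and $s^G(u)=1-u$. Both have $\chi=2$.

**Theorem A.1.** *Let $z$ be a bounded real variable with mean $0$ and variance $1$. For an integer $j\ge2$ and $c\neq0$, let $g_\theta(z)=(z+\theta,\ \theta^j+c\,\theta^{j-1}z)$ and $P=Q_0$. Put $M=1+\chi(j-1)$. As $\theta\to0$, the generator update is*

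$$-\frac{\tau s^G(0)}{c^2}\big(c^2-(M+1)c+2M\big)\,\theta+o(\theta).$$

*If $\chi\ne0$, some choice of $j$ and $c$ makes the truth repel from both sides.*

*Proof.* Write $w=(a,v)$ and $u=v\theta^{j-1}$. The real and fake values of $D$ are $b+az$ and $b+\theta(a+u)+(a+cu)z$.

In the variables $(a,u,b)$, the cost extends to $\theta=0$. There it has a critical point at the origin, with positive definite Hessian form $s'(0)\big(2b^2+a^2+(a+cu)^2\big)$. By the implicit function theorem and convexity, the minimizer is unique for small $\theta$ and equals $\theta(a_1,u_1,0)+o(\theta)$, where

$$\tau+a_1+(a_1+cu_1)=0,\qquad \tau+c(a_1+cu_1)=0 .$$

Thus $a_1+cu_1=-\tau/c$ and $(a_1,u_1)=-\tau c^{-2}(c^2-c,\ 2-c)$.

Next, $\langle w,\partial_\theta g_\theta\rangle=a+ju+c(j-1)uz/\theta$. Also $E[s^G]=s^G(0)+o(1)$ and $E[s^Gz]=-(s^G)'(0)\,\tau\theta/c+o(\theta)$. The update is therefore $s^G(0)(a_1+Mu_1)\theta+o(\theta)$, which is the stated formula.

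If $\chi\ne0$, choose $j$ so that $|M|>6$, and take $c=(M+1)/2$. The bracket then equals $-(M^2-6M+1)/4<0$. ∎

For the non-saturating logistic GAN, $j=c=4$ gives $\dot\theta=\theta/8+o(\theta)$. The fake samples then lie on the tangent lines of the curve $y=x^4$. When $\chi=0$, the bracket is $c^2-2c+2>0$, so the truth attracts throughout this family.

## B Proofs for Sections 3 and 4

We begin with a lemma that describes the SVM near the truth. Its proof is a standard penalty and epi-convergence argument; see [16, Chapter 7] for the method.

Let $z$ be a bounded, mean-zero random vector whose support spans a Euclidean space $\mathcal E$. Let $h(a)$ be the maximum of $\langle a,z\rangle$ over that support, so $h(a)>0$ for $a\ne0$. Fix $c\neq0$, an integer $j\ge2$, and $m,\nu\in\mathcal E$ with $\langle\nu,m\rangle=1$. Consider

$$g_\theta(z)=\big(z+\theta m,\ \theta^j+c\,\theta^{j-1}\langle\nu,z\rangle\big),\qquad P=Q_0 .\tag{6}$$

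Write $w=(a,v)$, $u=v\theta^{j-1}$ and $a'=a+cu\nu$. Then $U(\theta)=\langle a,m\rangle+ju$.

**Lemma B.1.** *Let $\theta\downarrow0$ along a sequence with $\lambda/\theta^{2j-1}\to\eta<\infty$. Minimizers of (1) eventually exist, and their coordinates $(a,u)$ are bounded. Every limit point solves*

$$\min_{a,u}\ \tfrac\eta2u^2+\langle a,m\rangle+u\quad\text{subject to}\quad h(a)+h(-a')\le2 .\tag{7}$$

*The same holds if, in each class, the law of $z$ is replaced by a law carried by the same support at total variation distance $o(\theta)$.*

*Proof.* Let $X=(a,u,b)$. Use $[1-D]_+=1-D+[D-1]_+$ and $[1+D]_+=1+D+[-1-D]_+$ to obtain

$$\frac{R-2}{\theta}=\frac{\lambda}{2\theta^{2j-1}}\big(u^2+\theta^{2j-2}\|a\|^2\big)+\langle a,m\rangle+u+\frac{\Pi_\theta(X)}\theta+o(1)(1+\|X\|),\tag{8}$$

where

$$\Pi_\theta(X)=E\big[b+\langle a,z\rangle-1\big]_+ +E\big[-1-b-\theta(\langle a,m\rangle+u)-\langle a',z\rangle\big]_+ .$$

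The error term in (8) accounts for the change of laws, and its $o(1)$ is uniform in $X$.

The function $N(X)=E[b+\langle a,z\rangle]_++E[-b-\langle a',z\rangle]_+$ is continuous and positively homogeneous. If $N(X)=0$, then $b+h(a)\le0$ and $-b+h(-a')\le0$, which forces $X=0$. Hence $N(X)\ge c_0\|X\|$ for some $c_0>0$, and

$$\Pi_\theta(X)\ge c_0\|X\|-2-O(\theta)\|X\| .$$

The origin has cost $2$. By (8), any $X$ with $R\le2$ satisfies $\Pi_\theta(X)\le O(\theta)(1+\|X\|)$. These sublevel sets are therefore uniformly bounded, so minimizers exist and are bounded. Every limit point has $\Pi_0=0$. This means that $b+h(a)\le1$ and $-b+h(-a')\le1$, so the limit point is feasible for (7).

Conversely, take any feasible $(a,u)$, put $b=1-h(a)$, and multiply $(a,u,b)$ by $1-\varepsilon$. The resulting point has $\Pi_\theta=0$ for all small $\theta$. Compare it with the minimizer in (8), using $\Pi_\theta\ge0$ at the minimizer. Letting $\theta\to0$ and then $\varepsilon\to0$ proves optimality. ∎

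We now turn to the theorems.

### Proof of Theorem 3.2(a)

Choose $\ell'>\ell$ with $(1-\epsilon)^3\ell'<\ell$. Near $0$, Lemma 3.1 applies with $q=2/\ell'$. Since $\psi$ is nondecreasing, (4) gives

$$\langle\theta,U(\theta)\rangle\le-\|w\|f(r),\qquad f(r)=\psi\big(\sigma r-\tfrac12Kr^2\big)-\tfrac12Kr^2 .$$

The function $\psi$ is also concave. So $f$ is concave on $[0,\sigma/K]$, and $f(0)=0$. It is therefore enough to show that $f(r)>0$ at $r=(1-\epsilon)r_\lambda$.

At that point, as $\lambda\to0$,

$$\psi\big(\sigma r-\tfrac12Kr^2\big)=(2+o(1))\sqrt{\frac{2\lambda\sigma r}{\ell'}},\qquad \tfrac12Kr^2=2\sqrt{\frac{2(1-\epsilon)^3\lambda\sigma r}{\ell}} .$$

The first quantity is larger for small $\lambda$, so the update is inward throughout the ball.

On each closed annulus in this ball, both $f$ and $\|w\|$ are bounded below by positive constants, the latter by Lemma 3.1. Hence $\|\theta\|$ tends to $0$ along every trajectory. ∎

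### Proof of Theorem 3.2(b) and Corollary 4.1

The mean is $\mu(\theta)=(\theta,\theta^2)$ and the data have diameter $7$. This gives the stated constants, and $r_\lambda^3=8\lambda/7$.

The generator is (6) with $j=2$, $c=\frac74$, $m=\nu=1$ and $h(a)=\max\{-a,6a\}$. The constraint in (7) consists of four inequalities:

$$a\ge-\tfrac27-\tfrac32u,\qquad u\le\tfrac87,\qquad u\ge-\tfrac4{21},\qquad 7a+\tfrac74u\le2 .$$

By the first, the objective is at least $\frac\eta2u^2-\frac12u-\frac27$. Under the first two, the unique minimizer is thus

$$u=\min\Big\{\frac87,\ \frac1{2\eta}\Big\},\qquad a=-\frac27-\frac32u .$$

It satisfies the other two inequalities as well. The limiting update is

$$a+2u=\min\Big\{\frac27,\ \frac1{4\eta}-\frac27\Big\},\tag{9}$$

which is positive exactly when $\eta<7/8$.

Now allow the three batches (real, fake for the SVM, and fake for the generator) to have arbitrary frequencies of the atom $z=6$. If the generator batch has mean $\bar z$, its gradient is $a+2u+\frac74u\bar z/\theta$.

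We claim that some $\kappa>0$ has the following property. The gradient is at least $\kappa$ whenever $0<\theta\le\kappa$, $\theta\ge(1+\epsilon)r_\lambda$, and all three frequencies are within $\kappa\theta$ of $1/7$.

Suppose not, and take a counterexample for each $\kappa=1/i$. Along this sequence $\theta\to0$, the frequency errors are $o(\theta)$, and $\lambda/\theta^3\le\frac78(1+\epsilon)^{-3}$. Pass to a subsequence on which $\lambda/\theta^3$ converges. By Lemma B.1, the gradient tends to the positive number (9). This contradicts its being less than $1/i$.

Exact frequencies give Theorem 3.2(b). By Hoeffding's inequality, a random batch violates the frequency condition with probability at most $2e^{-2\kappa^2n\theta^2}$. A union bound gives Corollary 4.1. ∎

### Proof of Theorem 3.3

**(a)** Let $\omega$ be the infimum of $E_P|\langle e,x\rangle+b|$ over unit vectors $e$ and real $b$. By compactness and the hypothesis, $\omega>0$.

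If $R(w,b)\le2$, then $E_P[-D]_+\le2$ and $E_{Q_\theta}D\le1$. Hence

$$\omega\|w\|\le E_P|D|=E_PD+2E_P[-D]_+\le5+\delta\|w\| .$$

For $\delta\le\omega/2$, minimizers therefore exist and satisfy $\|w\|\le10/\omega$, for every $\lambda\ge0$. Apply Lemma 3.1 with $q=1/\ell$, which is valid near $0$. Together with (4), it gives

$$\langle\theta,U(\theta)\rangle\le-\|w\|\Big(\min\Big\{1,\frac{\omega}{10\ell}\Big\}\big(\sigma r-\tfrac12Kr^2\big)-\tfrac12Kr^2\Big).$$

The bracket is positive on a punctured ball that does not depend on $\lambda$. Convergence follows as in the proof of Theorem 3.2(a).

**(b)** Translate $P$ to have mean zero, and let $\mathcal E$ be the span of its support. Then $1\le\dim\mathcal E<d$. Choose a unit vector orthogonal to $\mathcal E$ as the last coordinate in (6). Components of $w$ in any remaining directions affect neither the cost nor the update.

Pick $m\in\mathcal E\setminus\{0\}$ and put

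$$A=\max_{h(a)\le2}\big(-\langle a,m\rangle\big),\qquad A'=\max_{h(a)\le2}\langle a,m\rangle .$$

After replacing $m$ by $-m$ if necessary, $A\ge A'>0$. Let $a^*$ attain $A$. Use (6) with $j=3$, $c=\frac52$ and $\nu=-a^*/A$. The mean is $(\theta m,\theta^3)$, so the generator is regular.

In (7) we have $\eta=0$ and $u=\frac25\langle a'-a,m\rangle$. At any feasible point, the objective is

$$\tfrac35\langle a,m\rangle+\tfrac25\langle a',m\rangle\ \ge\ -\frac A2\Big(\tfrac35h(a)+\tfrac25h(-a')\Big)\ \ge\ -\tfrac35A+\tfrac1{10}A\,h(-a') .$$

The point $a=a^*$, $u=\frac25A$ has $a'=0$ and attains $-\frac35A$. So every solution of (7) has $a'=0$, $\langle a,m\rangle=-A$ and $u=\frac25A$. By Lemma B.1,

$$U(\theta)\to-A+\tfrac65A=\tfrac15A>0 .\qquad ∎$$

### Proof of Theorem 3.4

**The generator.** Let $e_1^\pm,\dots,e_k^\pm$ be an orthonormal basis of $\mathbb R^{2k}$, and put $p=1/(12k)$. Let $z$ equal each basis vector with probability $p$, and let $z=0$ with probability $5/6$. Write $\bar z=Ez$, $r=\|\theta\|$ and $S=\|\theta\|_1$. Define

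$$\gamma_i=(2-V_i(\theta))\theta_i,\qquad \Gamma=\sum_i\big([\gamma_i]_+e_i^++[-\gamma_i]_+e_i^-\big),\qquad m=\sum_i\theta_i(e_i^+-e_i^-),$$

$$g_\theta(z)=\big(z+m,\ r^2+\langle\Gamma,z-\bar z\rangle\big),\qquad P=Q_0 .$$

The mean is $(\bar z+m,r^2)$, whatever $V$ is. So the generator is regular and $\Delta=-(m,r^2)$. The McGAN update is $-\nabla\frac12(2r^2+r^4)=-2(1+r^2)\theta$.

**The candidate hyperplane.** Fix $\theta$ in the stated shell. Since $\gamma_i$ lies between $\frac32\theta_i$ and $\frac52\theta_i$,

$$G:=\langle\Gamma,m\rangle-r^2\in\big[\tfrac12r^2,\tfrac32r^2\big],\qquad H:=\langle\Gamma,\bar z\rangle\in\big[\tfrac32pS,\tfrac52pS\big].$$

Set

$$v=\frac2{G+H},\qquad w=v(-\Gamma,1),\qquad b=1 .$$

Then $D=-1$ at every fake atom, and $D(z,0)=1-v\langle\Gamma,z\rangle\le1$ at every real atom. Also $\langle w,\Delta\rangle=vG$.

Because $r\le p/3$ and $r\le S$, we have $G\le pS/2\le H/3$. Using also $S^2\le kr^2$, we get

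$$\frac{8k}S\le v\le\frac{16k}S,\qquad 4S\le vG\le\frac12 .$$

Moreover $\|w\|^2\le2v^2$ and $\lambda\le r^3/(512k^2)$, so $\lambda\|w\|^2\le S$ and $\lambda v\le\frac1{10}$. Consequently

$$\pi:=\tfrac12\big(vG-\lambda\|w\|^2\big)\in\big[\tfrac32S,\ \tfrac14\big].$$

**The cropped measures.** Call a basis vector *high* if its coordinate in $\Gamma$ is positive, and *low* otherwise. The coordinate of $m$ is $|\theta_i|$ at a high vector $e_i^\pm$ and $-|\theta_i|$ at a low one. For a small $\varepsilon>0$, crop the following masses from the real and fake atoms with latent value $z$.

| $z$ | real mass $\alpha_z$ | fake mass $\beta_z$ |
|---|---|---|
| high $e_i^\pm$ | $0$ | $(1-\pi)\lvert\theta_i\rvert-\lambda v\lvert\gamma_i\rvert$ |
| low $e_i^\pm$ | $(1-\pi)\lvert\theta_i\rvert+\varepsilon$ | $\varepsilon$ |
| $0$ | the remainder of $\pi$ | the remainder of $\pi$ |

The fake mass at a high vector is at least $|\theta_i|/2>0$. All masses at basis vectors are at most $p/3+\varepsilon<p$. Both remainders lie between $\pi-S-2k\varepsilon>0$ and $1/4$.

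So every fake atom has a fractional weight. Real mass is cropped only at the origin and at low vectors, where $D=1$. Property 1 of Section 2.1 therefore holds.

In the first $2k$ coordinates, the table gives

$$\sum_z\alpha_zz-\sum_z\beta_z(z+m)=-m+\lambda v\Gamma ,$$

which agrees with $\Delta-\lambda w$. Both sides of (3) have inner product $2\pi$ with $w$. Since $v\neq0$, their last coordinates agree too. Hence $(w,b)$ minimizes (1).

Every minimizer must equal $-1$ at all $2k+1$ fake atoms and $1$ at the origin, because these atoms have fractional weights. The fake atoms span the hyperplane $\{D=-1\}$, which misses the origin. So the minimizer is unique, including when $\lambda=0$.

**The update.** Finally,

$$U_i(\theta)=\big\langle v(-\Gamma,1),\ (e_i^+-e_i^-,\ 2\theta_i)\big\rangle=v\,(2\theta_i-\gamma_i)=v\,\theta_iV_i(\theta).\qquad ∎$$
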